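\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newenvironment{algo}[3]{\par\medskip\noindent{\bf Algorithm} {\it #1}\\
{\bf Input:} #2\\ {\bf Output:} #3\par}{\medskip}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\co}[1]{\mathcal C_{#1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title{List decoding of toric codes up to the footprint bound\\ in large characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

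\begin{abstract}
We study toric codes defined by a lattice polytope $P$ of fixed dimension and evaluated on an arbitrary grid of $n$ points. We assume that the characteristic exceeds every exponent in $P$, which is automatic over prime fields. For every fixed $\eps>0$, we give a randomized polynomial-time algorithm that list decodes from $\Phi(P)-\eps n$ errors, where $\Phi(P)$ is the footprint bound on the minimum distance. The analysis gives a radius that depends on the fibers of $P$ and can exceed the footprint bound. If $P$ is down-closed, or symmetric about an integral hyperplane $x_j=\zeta_j$ for each $j$, the algorithm comes within $\eps n$ of the true minimum distance. On grids with equal sides this is optimal.
\end{abstract}

\section{Introduction}

Throughout, $\F_q$ is a finite field of characteristic $p$, and $S=S_1\times\cdots\times S_m$ is a grid with $S_j\subseteq\F_q^*$, $|S_j|=s_j$ and $|S|=n$. Let $P\subseteq[0,\ell_1]\times\cdots\times[0,\ell_m]$ be a lattice polytope, where the $\ell_j<s_j$ are integers. We write $\cL_q(P)$ for the space of polynomials in $\F_q[X_1,\ldots,X_m]$ with support in $P$. Evaluating them on $S$ gives the \emph{toric code} $\co P$. Its minimum distance $d(\co P)$ is at least the \emph{footprint bound} \cite{GH}
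\[
\Phi(P)=\min_{x\in P}\prod_{j=1}^m(s_j-x_j).
\]
We consider the following problem, whose case $L=1$ is list decoding from $n-t$ errors.

\begin{problem}[Polynomial Reconstruction]
Given $S$, the lattice points of $P$, an integer $t$, and sets $W_a\subseteq\F_q$ with $|W_a|\le L$ for $a\in S$, find all $f\in\cL_q(P)$ such that $f(a)\in W_a$ for at least $t$ points $a\in S$.
\end{problem}

We write $\err(f)$ for the number of $a\in S$ with $f(a)\notin W_a$.

For $m=1$, Guruswami and Sudan \cite{GS} reached the Johnson radius. Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} recently reached the minimum distance, up to $\eps n$, in large characteristic; see also Jeronimo \cite{Jer} and the exposition \cite{HKS}. Less is known for $m\ge2$. Pellikaan and Wu \cite{PW} reach the Johnson radius for Reed--Muller codes on the whole affine space. On arbitrary grids, Kim and Kopparty \cite{KK} decode these codes up to half their distance. Decoders for other monomial codes appear in \cite{GT,CM}. When $P$ is a box, the tensor product theorem of Gopalan, Guruswami and Raghavendra \cite{GGR} can be combined with \cite{BCPZZ} to approach the minimum distance, but the resulting bound on the list size is only quasi-polynomial.

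Arbitrary polytopes were treated by Brazitikos, Garefalakis and Tzanaki \cite{BGT}. Their main theorem holds in every characteristic. Under restrictions on the exponents, it solves the problem for $L=1$ and
\[
t>n-\min_{\alpha\in\lambda P\cap\Z^m}\prod_{j=1}^m\Bigl(s_j-\frac{\alpha_j}{r}\Bigr),
\qquad\text{provided that}\qquad
\sum_{k=0}^{\lambda}|kP\cap\Z^m|>n\binom{m+r}{m+1}.
\]
The radius is thus governed by the footprint of the dilate $(\lambda/r)P$. For large $r$, the least admissible dilation factor is about $(n/(m!\vol P))^{1/(m+1)}$.

We remove the dilation, under the assumption
\begin{equation}\label{eq:char}
\ell_j<p\qquad(1\le j\le m),
\end{equation}
which always holds when $q$ is prime. For fixed $m$, $L$ and $\eps>0$, we solve the problem in randomized polynomial time whenever
\[
t\ge n-\Phi(P)+\eps n .
\]
This is Corollary~\ref{cor:footprint}. We know of no polynomial-time algorithm in the literature with this radius for $m\ge 2$, even for boxes. The main result, Theorem~\ref{thm:main}, replaces $\Phi(P)$ by a bound built from the fibers of $P$, which can be larger by a constant fraction of $n$. Corollary~\ref{cor:optimal} shows that it gives the true minimum distance, up to $\eps n$, for a class of polytopes that includes all down-closed ones.

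The algorithm assigns an ordinary differential equation to each member of a family of coordinate flats of the grid. One interpolation turns equations that are valid on enough small flats into equations that are valid on larger ones. We show that a bounded number of interpolations gives an equation valid on the whole space.

Several ingredients are borrowed. The interpolation condition at a point and the weighted simplex of monomials come from the hidden derivative method of \cite{BCPZZ}, in the form given in \cite{HKS}. The idea that many variables make vanishing conditions cheap is that of multivariate interpolation decoding \cite{PV}. Solving differential equations through their separants follows Kopparty \cite{Kop}, and cutting down the solutions by agreement conditions follows \cite{Jer}. What we add is the interpolation condition along a flat, its iteration, and the analysis in terms of $P$.

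Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:basic} describes one round of interpolation. Section~\ref{sec:iterated} iterates it and contains the main theorem and examples.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Fibers of polytopes}
Put $s=(s_1,\ldots,s_m)$ and $\Pi=[0,s_1]\times\cdots\times[0,s_m]$, and write $x_+=\max(x,0)$. For a compact convex set $K\subseteq\R^m$ and $c\ge0$, let
\[
K[c]=\{x'\in\R^{m-1}:\ (x_1,x')\in K\text{ and }(x_1+c,x')\in K\text{ for some }x_1\}.
\]
This set is compact and convex, and $K[0]$ is the projection of $K$. A vector $c\in\R_{\ge0}^m$ \emph{fits} $K$ if $K[c_1][c_2]\cdots[c_m]\neq\emptyset$, where $\R^0$ is a point. Define
\[
\Psi_0(K)=\inf\Bigl\{\prod_{j=1}^m(s_j-c_j)_+ :\ c\text{ fits }K\Bigr\},
\]
and let $\Psi(K)$ be the minimum of $\Psi_0(K)$ over all orderings of the coordinates. Fitting is preserved when we decrease $c$ or enlarge $K$. Since $K[c]+K'[c']\subseteq(K+K')[c+c']$, we also have, for $\rho\ge0$,
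\begin{equation}\label{eq:add}
c\text{ fits }K\quad\Longrightarrow\quad c+\rho s\text{ fits }K+\rho\Pi .
\end{equation}

\begin{lemma}\label{lem:slice}
Let $F\ne0$ be a polynomial with support in $\mu K$ that is divisible by $(X_1-a)^\mu$ for $c$ distinct non-zero values $a$. Then $K[c]\ne\emptyset$, and every coefficient in the expansion of $F$ in powers of $X_1-b$, for any $b$, has support in $\mu(K[c])$.
\end{lemma}
\begin{proof}
Write $F=\sum_{\beta}F_\beta(X_1)X_2^{\beta_2}\cdots X_m^{\beta_m}$. A non-zero $F_\beta$ has at least $\mu c$ non-zero roots, counted with multiplicity. Its largest and smallest exponents therefore differ by at least $\mu c$. By convexity, $\beta\in\mu(K[c])$.
\end{proof}

Part (a) of the next lemma is a distance bound by fibers, of the kind found in \cite{Rua,Sop}. For part (b), choose for each $j$ either $\phi_j(x)=x$ or $\phi_j(x)=2|x-\zeta_j|$ with $\zeta_j\in\Z$, and put
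\[
\Phi_\phi(P)=\min_{x\in P}\prod_{j=1}^m\bigl(s_j-\phi_j(x_j)\bigr)_+ .
\]
Making the first choice for every $j$ gives $\Phi(P)$.

\begin{lemma}\label{lem:psi}
\textup{(a)} A non-zero polynomial with support in $P$, over any extension of $\F_q$, is non-zero at $\Psi(P)$ or more points of $S$.

\textup{(b)} For every $\eps\ge0$ we have $\Psi(P+\eps\Pi)\ge\Phi_\phi(P)-m\eps n$.
\end{lemma}
\begin{proof}
(a) We prove the bound $\Psi_0(K)$ for all compact convex $K\subseteq\prod_j[0,\ell_j]$, by induction on $m$; the case $m=0$ is trivial. Suppose that the polynomial vanishes identically on exactly $c$ of the hyperplanes $X_1=a$, $a\in S_1$. By Lemma~\ref{lem:slice}, its restrictions to the others have support in $K[c]$. So its weight is at least $(s_1-c)\Psi_0(K[c])\ge\Psi_0(K)$.

(b) Let $\phi'_j$ be $\phi_j$ with $\zeta_j$ replaced by $\zeta_j+\eps s_j/2$. An interval of length $c_j$ in $\R_{\ge0}$ has an endpoint at which $\phi_j'\ge c_j$. Suppose that $c$ fits $P+\eps\Pi$, in some ordering. Choosing such endpoints from the last coordinate to the first, we find $x\in P$ and $b\in\eps\Pi$ with $\phi_j'(x_j+b_j)\ge c_j$ for all $j$. Hence $c_j\le\phi_j(x_j)+\eps s_j$. Finally, lowering one factor of the product defining $\Phi_\phi$ by at most $\eps s_j$ lowers the product by at most $\eps n$.
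\end{proof}

\paragraph{Differential equations}
Let $\cA=\F_q[X_{j+1},\ldots,X_m]$ with $0\le j<m$, and let $\partial=\partial/\partial X_m$. For $R\in\cA[Y_0,Y_1,\ldots]$ and a polynomial $g$, we write $R[g]$ for the result of substituting $\partial^ig$ for every $Y_i$. We say that $R$ has \emph{size} at most $r$ if its total degree in the $Y_i$ is at most $r$ and $\deg_{X_l}R\le rs_l$ for all $l$. Size is subadditive under products. A \emph{$B$-equation} is a non-zero $R\in\cA[Y_0,\ldots,Y_B]$ of size at most $B$.

A \emph{branch} of $R$ is an iterated partial derivative $H$ of $R$ with respect to the $Y_i$, possibly $R$ itself, that involves some $Y_i$. A $B$-equation has at most $(B+1)^{B+1}$ branches. The \emph{order} of $H$ is the largest $\nu$ for which $Y_\nu$ occurs in $H$, and its \emph{separant} is $H'=\partial H/\partial Y_\nu$. If $p>B$, then $H'\ne0$. We call $g\in\cA$ a \emph{regular solution} of $H$ if $H[g]=0$ and $H'[g]\ne0$.

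\begin{lemma}\label{lem:branch}
Let $R$ be a $B$-equation, with $p>B\ge1$.

\textup{(a)} Every $g\in\cA$ with $R[g]=0$ is a regular solution of some branch of $R$.

\textup{(b)} Let $H$ be a branch of order $\nu$, and let $N>B$. One can compute $A_{\nu+1},\ldots,A_N\in\cA[Y_0,\ldots,Y_\nu]$, of size at most $3BN$, such that $\partial^ig=A_i[g]/H'[g]^{2N}$ for every regular solution $g$ of $H$.
\end{lemma}
\begin{proof}
(a) Among the non-zero iterated derivatives $H$ of $R$ with $H[g]=0$, take one of least degree in the $Y_i$. It does not lie in $\cA$, so it is a branch. By minimality, $H'[g]\ne0$.

(b) Consider the derivations
\[
D_0=\partial+\sum_{i<\nu}Y_{i+1}\frac{\partial}{\partial Y_i},\qquad
D=H'D_0-(D_0H)\frac{\partial}{\partial Y_\nu}
\]
of $\cA[Y_0,\ldots,Y_\nu]$. Differentiating $H[g]=0$ gives $H'[g]\,\partial^{\nu+1}g=-(D_0H)[g]$. Hence $(DA)[g]=H'[g]\,\partial(A[g])$ for every $A$. Put $C_\nu=Y_\nu$ and $C_{i+1}=H'DC_i-2(i-\nu)C_iDH'$. By induction, $\partial^ig=C_i[g]/H'[g]^{2(i-\nu)}$, and $C_i$ has size at most $1+2B(i-\nu)$. Take $A_i=C_i\,(H')^{2N-2(i-\nu)}$.
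\end{proof}

\paragraph{Volumes}
Fix $0<\eta\le1/4$. For a large integer $N$, put
\[
\xi=\frac{\eta}{1+\eta},\qquad \omega=\frac{(1+\eta)N}{\ln N},\qquad V=\frac{\omega^N}{(N!)^2}.
\]
Thus $V$ is the volume of the simplex $\Delta(\omega)=\{x\in\R_{\ge0}^N:\sum_i ix_i\le\omega\}$. Define
\begin{align*}
\Sigma&=\Bigl\{x\in\Delta(\omega):\ 1\le\sum_i x_i\le1+3\eta\Bigr\},\\
\Gamma_\nu&=\Bigl\{(x_{\nu+1},\ldots,x_N)\in\R_{\ge0}^{N-\nu}:\ \sum_i ix_i\le\omega,\ \sum_i x_i\le1\Bigr\}.
\end{align*}
The first two estimates below are essentially those of \cite{BCPZZ,HKS}. The third will pay for the conditions along flats.

\begin{lemma}\label{lem:vol}
Fix $B$ and $C>0$. For all sufficiently large $N$,
\[
\vol\Delta(\omega+1)\le N^{1-\xi}V,\qquad \vol\Sigma\ge\frac\eta3V,\qquad \vol\Gamma_\nu\le N^{-C}V\quad(0\le\nu\le B).
\]
\end{lemma}
\begin{proof}
For $\theta>0$ we have $(1+\theta/\omega)^N\le e^{\theta N/\omega}=N^{\theta(1-\xi)}$. The case $\theta=1$ is the first estimate.

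For a positive integer $\theta$, the set $\Gamma_\nu$ lies in the simplex $\sum_i(i+\theta)x_i\le\omega+\theta$. Therefore
\[
\frac{\vol\Gamma_\nu}{V}\le\frac{(\omega+\theta)^{N-\nu}(\nu+\theta)!}{(N-\nu)!\,(N+\theta)!}\cdot\frac{(N!)^2}{\omega^N}
\le(B+\theta)!\,N^{B-\theta\xi}.
\]
A fixed $\theta>(B+C)/\xi$ gives the third estimate.

The mean of $\sum_i x_i$ over $\Delta(\omega)$ is $\frac{\omega}{N+1}\sum_{i\le N}\frac1i$, which is at most $1+2\eta$ for large $N$. By Markov's inequality, $\sum_i x_i\le1+3\eta$ on a part of volume at least $\eta V/(1+3\eta)\ge\eta V/2$. Removing $\Gamma_0$ gives the second estimate.
\end{proof}

\paragraph{Simple zeros}
A common zero of $r$ polynomials in $r$ variables is \emph{simple} if their Jacobian matrix is invertible there. The following argument goes back to Wooley \cite{Woo}.

\begin{lemma}\label{lem:simple}
Fix $r$. Given a finite field $E$ and $g_1,\ldots,g_r\in E[Z_1,\ldots,Z_r]$ of degree at most $D$, where $D\ge2$, a Las Vegas algorithm finds in expected time $(D\log|E|)^{O(1)}$ a set of $D^{O(1)}$ points containing all their simple zeros in $E^r$.
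\end{lemma}
\begin{proof}
Fix $i$ and let $M=(rD+1)^r+1$. By linear algebra, find a non-zero $\Xi(T,U_1,\ldots,U_r)$, of degree less than $M$ in each variable, with $\Xi(Z_i,g_1,\ldots,g_r)=0$. One exists because there are $M^{r+1}$ unknowns and at most $(M(rD+1))^r$ equations. Write $\Xi=\sum_\gamma\Xi_\gamma(T)U^\gamma$, and choose $\gamma$ with $\Xi_\gamma\ne0$ and $|\gamma|$ minimal.

At a simple zero $z$, the linear parts of $g_1,\ldots,g_r$ are linearly independent. Comparing terms of degree $|\gamma|$ in $Z-z$ gives $\Xi_\gamma(z_i)=0$. So univariate root finding gives fewer than $M$ candidates for each coordinate $z_i$.
\end{proof}

\section{Basic Round}\label{sec:basic}

We view the grid as a tree. A \emph{node of depth $j$} is a tuple $v=(a_1,\ldots,a_j)\in S_1\times\cdots\times S_j$, and its children are the nodes $va$ with $a\in S_{j+1}$. The root is $\emptyset$ and the leaves are the points of $S$. We write $v_0=\emptyset,v_1,\ldots,v_j=v$ for the path to $v$, and $f_v=f(a_1,\ldots,a_j,X_{j+1},\ldots,X_m)$.

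A round starts from a $B$-equation $R_v$ over $\F_q[X_{j+1},\ldots,X_m]$ for each node $v$ of each depth $j<m$. For a given $f\in\cL_q(P)$, such a node is \emph{captured} if $R_v[f_v]=0$. A leaf $a$ is captured if $f(a)\in W_a$. We denote by $c_v$ the number of captured children of $v$. These notions depend on $f$ and are used only in the analysis.

Let $N>B$ and $\mu$ be integers to be chosen, with $1\le\omega\le N-1$ and $p>N$. Let $\cV$ be the span of the monomials
\begin{equation}\label{eq:space}
X^\alpha\,Y_0^{k_0}\prod_{i=1}^N(X_m^iY_i)^{k_i},\qquad
\alpha\in\eta\mu\Pi,\quad 0\le k_0\le\eta\mu,\quad (k_1,\ldots,k_N)\in\mu\Sigma .
\end{equation}
Every $Q\in\cV$ has size at most $N\mu$ and degree at most $2\mu$ in the $Y_i$. For $l<m$ it has degree at most $\eta\mu s_l$ in $X_l$. For a node $v=(a_1,\ldots,a_j)$ with $j<m$ and for $u\in\Z_{\ge0}^j$, let $Q_{v,u}$ be the coefficient of $\prod_{l\le j}(X_l-a_l)^{u_l}$ in the Taylor expansion of $Q$ in $X_1,\ldots,X_j$. We impose two families of linear conditions on $Q$.

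\medskip\noindent
\textbf{Conditions at points.} Let $v$ have depth $m-1$, and let $u\in\{0,\ldots,\mu-1\}^{m-1}$, $b\in S_m$ and $y\in W_{vb}$. We require that $Q_{v,u}$ become divisible by $T^\mu$ under the substitution
\begin{equation}\label{eq:point}
X_m=b+T,\qquad Y_0=y-\sum_{i=1}^N\frac{(-T)^i}{i!}Y_i+T^{N+1}Z .
\end{equation}

\noindent
\textbf{Conditions along flats.} Let $v$ have depth $j$ with $1\le j<m$, and let $u\in\{0,\ldots,\mu-1\}^j$. Let $H$ be a branch of $R_v$, of order $\nu$, with $A_i$ as in Lemma~\ref{lem:branch}. In $Q_{v,u}$ substitute
\begin{equation}\label{eq:flat}
Y_i=\frac{A_i}{(H')^{2N}}+U_i\qquad(\nu<i\le N).
\end{equation}
We require that the coefficient of $U^\gamma$ vanish whenever $|\gamma|<\mu$.

\begin{algo}{Basic Round}{The sets $W_a$ and the $B$-equations $R_v$.}{A $(B+N\mu)$-equation for each node of depth less than $m$.}
\begin{enumerate}
\item Find a non-zero $Q\in\cV$ satisfying both families of conditions.
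\item Put $Q_\emptyset=Q$. For $v$ of depth $j\le m-2$ and $a\in S_{j+1}$, let $e(va)$ be the exponent of the highest power of $X_{j+1}-a$ dividing $Q_v$, and put
\[
Q_{va}=\bigl(Q_v/(X_{j+1}-a)^{e(va)}\bigr)\big|_{X_{j+1}=a}\ne0 .
\]
\item Output $R_vQ_v$ for every $v$.
\end{enumerate}
\end{algo}

\begin{prop}\label{prop:exists}
There are $N$ and $\mu$, depending only on $m,L,\eta,B$, such that if $p>N$ then the polynomial $Q$ exists, and the round takes $n^{O(1)}$ operations in $\F_q$.
\end{prop}
\begin{proof}
Take $N$ large enough for Lemma~\ref{lem:vol} with $C=B+m+1$, and then let $\mu\to\infty$. A full-dimensional polytope $K\subseteq\R^k$ has $(\vol K+o(1))\mu^k$ lattice points in its dilate $\mu K$. None of the $o(1)$ terms below depends on the $s_l$. Put $M=nV\mu^{m+N+1}$. Then
\[
\dim\cV\ge n(\eta\mu)^{m+1}|\mu\Sigma\cap\Z^N|\ge\bigl(\eta^{m+2}/3-o(1)\bigr)M .
\]

A monomial $T^eZ^{k'}Y_1^{k_1}\cdots Y_N^{k_N}$ arising from \eqref{eq:point} satisfies $(N+1)k'\le e$ and $\sum_i ik_i\le\omega\mu+e$. The number of these with $e<\mu$ is at most
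\[
\mu\Bigl(\frac{\mu}{N+1}+1\Bigr)\bigl|\mu\Delta(\omega+1)\cap\Z^N\bigr|\le\bigl(N^{-\xi}+o(1)\bigr)V\mu^{N+2}.
\]
There are at most $nL\mu^{m-1}$ choices of $(v,u,b,y)$. So the conditions at points amount to at most $(LN^{-\xi}+o(1))M$ linear equations.

A monomial $U^\gamma$ arising from \eqref{eq:flat} satisfies $\sum_i i\gamma_i\le\omega\mu$. If also $|\gamma|<\mu$, then $\gamma\in\mu\Gamma_\nu$, so there are at most $(N^{-C}+o(1))V\mu^{N-\nu}$ such $\gamma$. After multiplication by $(H')^{4N\mu}$, the coefficient of $U^\gamma$ is a polynomial in $X_{j+1},\ldots,X_m,Y_0,\ldots,Y_\nu$ of size at most $2\mu\cdot3BN+N\mu\le7BN\mu$. It therefore has at most
\[
(8BN\mu)^{\nu+1+m-j}\,s_{j+1}\cdots s_m
\]
coefficients. At depth $j$ there are $s_1\cdots s_j\,\mu^j$ pairs $(v,u)$, and $\nu+1+m-j\le B+m$. Summing over depths and branches, the conditions along flats amount to at most
\[
\bigl(m(B+1)^{B+1}(8B)^{B+m}N^{-1}+o(1)\bigr)M
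\]
linear equations.

For $N$ large, and then $\mu$ large, the two counts add up to less than $\dim\cV$. With $N$ and $\mu$ fixed, the system has $O(n)$ unknowns. Its entries come from polynomials of degree $O(n)$ in a bounded number of variables, so it can be set up and solved with $n^{O(1)}$ operations.
\end{proof}

Call a node $v$ of depth $1,\ldots,m-1$ \emph{exceptional} if $e(v)\ge\mu$. For $v$ of depth $j\le m-2$ we have $\sum_ae(va)\le\deg_{X_{j+1}}Q_v\le\eta\mu s_{j+1}$. Hence
\begin{equation}\label{eq:exc}
\text{a node of depth $j$ has at most $\eta s_{j+1}$ exceptional children.}
\end{equation}

\begin{prop}\label{prop:round}
Let $f\in\cL_q(P)$, and let $v$ be a node of depth $j<m$ such that none of $v_1,\ldots,v_j$ is exceptional. If $Q_v[f_v]\ne0$, then $(c_{v_0},\ldots,c_{v_j},0,\ldots,0)$ fits $P+5\eta\Pi$.
\end{prop}
\begin{proof}
For a node $w$ of depth $i\le j$ on the path to $v$, put $F_w=Q_w[f_w]$. We have $Q_w=Q_{w,u}$ with $u=(e(v_1),\ldots,e(v_i))$, and all entries of $u$ are less than $\mu$. We first show that
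\begin{equation}\label{eq:div}
(X_{i+1}-a)^\mu\text{ divides }F_w\text{ for every captured child }wa .
\end{equation}

Suppose that $i=m-1$. Put $T=X_m-a$ and $y=f_w(a)\in W_{wa}$. Taylor's formula for $f_w(X_m-T)$ shows that \eqref{eq:point} holds with $b=a$, $Y_k=\partial^kf_w$ and some polynomial $Z$. So \eqref{eq:div} follows from the conditions at points.

Suppose that $i<m-1$. Put $\pi=X_{i+1}-a$, and let $\mathcal O$ be the localization of $\F_q[X_{i+1},\ldots,X_m]$ at the prime $\pi$. By Lemma~\ref{lem:branch}, $f_{wa}$ is a regular solution of a branch $H$ of $R_{wa}$. Reduction modulo $\pi$ commutes with $\partial$ and takes $f_w$ to $f_{wa}$. Therefore $H'[f_w]$ is a unit of $\mathcal O$, and
\[
U_k:=\partial^kf_w-\frac{A_k[f_w]}{H'[f_w]^{2N}}\in\pi\mathcal O\qquad(\nu<k\le N).
\]
The conditions along flats now give $Q_{wa,(u,e)}[f_w]\in\pi^\mu\mathcal O$ for all $e<\mu$. Since $Q_w=\sum_e\pi^eQ_{wa,(u,e)}$, this proves \eqref{eq:div}.

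Next we locate the support of $F_\emptyset$. Each $X_m^k\partial^kf$ has support in $P$. A monomial \eqref{eq:space} has degree $\lambda$ in the $Y_k$ with $\mu\le\lambda\le(1+4\eta)\mu$. Since $P\subseteq\Pi$, we have $\lambda P=\mu P+(\lambda-\mu)P\subseteq\mu P+4\eta\mu\Pi$. Hence $F_\emptyset$ has support in $\mu K$, where $K=P+5\eta\Pi$.

By step 2 of the round, $F_{v_{i+1}}$ is the coefficient of $(X_{i+1}-a_{i+1})^{e(v_{i+1})}$ in $F_{v_i}$. As $F_v\ne0$, all the $F_{v_i}$ are non-zero. Applying Lemma~\ref{lem:slice} and \eqref{eq:div} along the path, we find that $F_{v_i}$ has support in $\mu(K[c_{v_0}]\cdots[c_{v_{i-1}}])$. One more application, to $F_v$, gives $K[c_{v_0}]\cdots[c_{v_j}]\ne\emptyset$.
\end{proof}

\section{Iterated Method}\label{sec:iterated}

Fix $m$, $L$ and $0<\eps<1$, and put
\[
h=\lceil2/\eps\rceil,\qquad J=h^m,\qquad \eta=\frac{\eps}{2(J+5)},\qquad \rho=\frac1h+J\eta .
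\]
Then $5\eta+\rho\le\eps$. Start from the $1$-equations $R_v=1$ and perform $J$ rounds. Each round takes the output of the previous one as input, with $N$ and $\mu$ given by Proposition~\ref{prop:exists}. The final equations are $B_*$-equations, for a constant $B_*$ that depends only on $m,L,\eps$ and exceeds every $N$ used. For now, assume $p>B_*$.

\begin{algo}{Iterated Method}{The grid $S$, the lattice points of $P$, and the sets $W_a$.}{A list containing every $f\in\cL_q(P)$ with $\err(f)<\Psi(P+\eps\Pi)$.}
\begin{enumerate}
\item For each $j$, order the coordinates so that $X_j$ is last and perform the $J$ rounds. Let $R^{(j)}$ be the final equation of the root; its derivation is $\partial_j=\partial/\partial X_j$.
\item Apply Proposition~\ref{prop:solve} to $R^{(1)},\ldots,R^{(m)}$.
\end{enumerate}
\end{algo}

\begin{prop}\label{prop:capture}
If $f\in\cL_q(P)$ and $\err(f)<\Psi(P+\eps\Pi)$, then the root is captured after $J$ rounds.
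\end{prop}
\begin{proof}
Write $\Psi=\Psi(P+\eps\Pi)$, and note that $\Psi>0$. By \emph{time $\tau$} we mean the state after $\tau$ rounds. Each equation is a multiple of its predecessor, so captured nodes stay captured. In particular, the number $c_v(\tau)$ of captured children of $v$ is non-decreasing in $\tau$. Call a node \emph{discarded} if it is exceptional in some round. By \eqref{eq:exc}, a node of depth $j$ has at most $J\eta s_{j+1}$ discarded children.

Suppose that the root is not captured at time $J$. We select a subtree of nodes that are not discarded. Each selected node $v$ of depth $j$ receives an interval $I_v$, of length $h^{m-j}$ and with integer endpoints, such that $v$ is not captured at any time in $I_v$. The root receives $[0,J]$.

Given a selected $v$ of depth $j<m$, cut $I_v$ into $h$ equal parts. On one part, say $[\sigma_v,\sigma_v']$, the function $c_v$ grows by at most $s_{j+1}/h$. Put $\bar c_v=c_v(\sigma_v)$. Select all children of $v$ that are neither discarded nor captured at time $\sigma_v'$, and give them the interval $[\sigma_v,\sigma_v']$. Their number $n_v$ satisfies
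\begin{equation}\label{eq:children}
n_v\ge s_{j+1}-\bar c_v-\rho s_{j+1}.
\end{equation}

The node $v$ is not captured at time $\sigma_v+1$. Hence $Q_v[f_v]\ne0$ in round $\sigma_v+1$, and Proposition~\ref{prop:round} applies with the counts at time $\sigma_v$. The intervals are nested, so $c_{v_i}(\sigma_v)\ge\bar c_{v_i}$ for all $i\le j$. Therefore
\[
\bar c=(\bar c_{v_0},\ldots,\bar c_{v_j},0,\ldots,0)
\]
fits $P+5\eta\Pi$. By \eqref{eq:add}, $\bar c+\rho s$ fits $P+\eps\Pi$, and so
\[
\prod_{l=1}^m(s_l-\bar c_l-\rho s_l)_+\ge\Psi>0 .
\]
Together with \eqref{eq:children}, this shows that $n_v\ge1$ for every selected node of depth less than $m$. It also shows that $n_{v_0}\cdots n_{v_{m-1}}\ge\Psi$ for every selected leaf $v$.

Now walk down from the root, moving at each step to a uniformly random selected child. The walk ends at a selected leaf, and reaches each one with probability at most $1/\Psi$. So there are at least $\Psi$ selected leaves. None of them is captured, which contradicts $\err(f)<\Psi$.
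\end{proof}

\begin{prop}\label{prop:solve}
Fix $m,L,B$, and assume \eqref{eq:char} and $p>B$. Let $R^{(1)},\ldots,R^{(m)}$ be $B$-equations over $\F_q[X_1,\ldots,X_m]$, where $R^{(j)}$ has derivation $\partial_j$. A Las Vegas algorithm finds in expected time $(n\log q)^{O(1)}$ a list of $n^{O(1)}$ elements of $\cL_q(P)$ that contains every common solution $f\in\cL_q(P)$ with $\err(f)<\Psi(P)$.
\end{prop}
\begin{proof}
Let $f$ be such a solution. For each $j$, it is a regular solution of a branch $H_j$ of $R^{(j)}$, of order $\nu_j$ say. The non-zero polynomial $\prod_jH_j'[f]$ has degree at most $2mBn$ in each variable. Take a set $\Omega$ of $2mBn+1$ elements in an extension $E$ of $\F_q$ of degree $O(\log n)$. The product is non-zero at some $x\in\Omega^m$. The algorithm tries all choices of branches and of $x$, so we may regard them as known.

\emph{Parametrization.} Let $\mathcal B=\{\beta\in\Z^m:0\le\beta_j\le\nu_j\}$, and let $r=|\mathcal B|$, which is bounded. Introduce variables $Z=(Z_\beta)_{\beta\in\mathcal B}$. With $\mathbf e_j$ the unit vectors, put
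\[
\Lambda=\prod_jH_j'(X,Z_0,Z_{\mathbf e_j},\ldots,Z_{\nu_j\mathbf e_j}).
\]
We define derivations $D_j$ of $E[X,Z][1/\Lambda]$, independent of $f$, that become $\partial_j$ under the substitution $Z_\beta\mapsto\partial^\beta f$. On $E[X]$ let $D_j=\partial_j$. If $\beta_j<\nu_j$, let $D_jZ_\beta=Z_{\beta+\mathbf e_j}$.

Suppose that $\beta_j=\nu_j$. Differentiating $H_j[f]=0$ expresses $\partial_j^{\nu_j+1}f$ as a rational function of $X$ and $f,\ldots,\partial_j^{\nu_j}f$, with denominator $H_j'[f]$. Apply $\prod_{l\ne j}\partial_l^{\beta_l}$ to this identity. The result expresses $\partial^{\beta+\mathbf e_j}f$ through $X$ and the $\partial^\gamma f$ with $\gamma\in\mathcal B$, with a power of $H_j'[f]$ as denominator. We take this expression as $D_jZ_\beta$.

Each application of a $D_j$ raises the degree of a numerator by $O(n)$ and the power of $\Lambda$ in the denominator by $O(1)$. The number of variables is bounded. So we can compute in polynomial time
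\[
\Theta(Z)=\sum_{0\le\beta\le\ell}(D_1^{\beta_1}\cdots D_m^{\beta_m}Z_0)(x,Z)\,\frac{(X-x)^\beta}{\beta!},
\]
where $\ell=(\ell_1,\ldots,\ell_m)$ and the factorials are invertible by \eqref{eq:char}. By Taylor's formula, $\Theta(z)=f$ for $z=(\partial^\beta f(x))_{\beta\in\mathcal B}$.

\emph{Isolation.} Consider the following $O(n)$ equations in $Z$:
\begin{enumerate}
\item[(i)] $Z_\beta=0$, for $\beta\in\mathcal B$ with $\beta\not\le\ell$;
\item[(ii)] the coefficient of $X^\alpha$ in $\Theta(Z)$ is zero, for $0\le\alpha\le\ell$ with $\alpha\notin P$;
\item[(iii)] $\Theta(Z)$ takes the value $y$ at $X=a$, for $a\in S$ and $y\in W_a$.
\end{enumerate}
We claim that those satisfied by $z$ have Jacobian rank $r$ at $z$. Let $u\in E^r$ be in the kernel of their Jacobian matrix, and let $g\in E[X]$ be the derivative of $\Theta$ at $z$ in the direction $u$. By (ii), $g$ has support in $P$. By (iii), $g(a)=0$ whenever $f(a)\in W_a$. Since $\err(f)<\Psi(P)$, Lemma~\ref{lem:psi}(a) gives $g=0$. For $\beta\in\mathcal B$ we have $D_1^{\beta_1}\cdots D_m^{\beta_m}Z_0=Z_\beta$, so $u_\beta=\partial^\beta g(x)=0$ if $\beta\le\ell$. The other entries of $u$ vanish by (i). This proves the claim.

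Thus $z$ is a simple zero of some $r$ of the equations. It remains one after we clear the denominators, which are powers of $\Lambda(x,Z)$ and do not vanish at $z$. Apply Lemma~\ref{lem:simple} to each of the $O(n^r)$ subsystems. For each resulting point $z'$, output $\Theta(z')$ if it is defined and lies in $\cL_q(P)$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $m$, $L$ and $0<\eps<1$. Let $S=S_1\times\cdots\times S_m\subseteq(\F_q^*)^m$ have $n$ points, and let $P\subseteq\prod_j[0,\ell_j]$ be a lattice polytope with $\ell_j<\min(s_j,p)$ for all $j$. For every integer
\[
t>n-\Psi(P+\eps\Pi),
\]
the Polynomial Reconstruction Problem has at most $n^{O(1)}$ solutions, and a Las Vegas algorithm finds them all in expected time $(n\log q)^{O(1)}$. The implied constants depend only on $m$, $L$ and $\eps$.
\end{theorem}
\begin{proof}
Every solution $f$ has $\err(f)<\Psi(P+\eps\Pi)\le\Psi(P)$. Suppose first that $p>B_*$. The quantity $\Psi$ does not depend on the ordering of the coordinates, so Proposition~\ref{prop:capture} gives $R^{(j)}[f]=0$ for all $j$. By Propositions~\ref{prop:exists} and~\ref{prop:solve}, the Iterated Method runs within the stated time and returns a list of $n^{O(1)}$ polynomials containing $f$. We keep those with at least $t$ agreements.

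If $p\le B_*$, then $k=\dim\cL_q(P)\le B_*^m$ by \eqref{eq:char}. By Lemma~\ref{lem:psi}(a), evaluation at the agreement points of $f$ is injective on $\cL_q(P)$. Hence so is evaluation at some $k$ of them. It suffices to try the at most $(nL)^k$ choices of $k$ points and values.
\end{proof}

Applying Theorem~\ref{thm:main} with $\eps/(2m)$ in place of $\eps$, and using Lemma~\ref{lem:psi}(b), we obtain the following.

\begin{coro}\label{cor:footprint}
Under the assumptions of Theorem~\ref{thm:main}, its conclusion holds for every $t\ge n-\Phi_\phi(P)+\eps n$, for any choice of $\phi$. In particular, $\co P$ is list decodable in randomized polynomial time from $\Phi(P)-\eps n$ errors.
\end{coro}

Call $P$ \emph{aligned} if, for each $j$, one of the following holds:
\begin{itemize}
\item $P$ is mapped into itself by setting the $j$-th coordinate to $0$, in which case we take $\phi_j(x)=x$;
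\item $P$ is symmetric about a hyperplane $x_j=\zeta_j$ with $\zeta_j\in\Z$, in which case we take $\phi_j(x)=2|x-\zeta_j|$.
\end{itemize}
Down-closed polytopes satisfy the first condition for every $j$.

\begin{coro}\label{cor:optimal}
Under the assumptions of Theorem~\ref{thm:main}, let $P$ be aligned. Then $d(\co P)=\Phi_\phi(P)$, and $\co P$ is list decodable in randomized polynomial time from $d(\co P)-\eps n$ errors. Conversely, if $d(\co P)+\eps n<n$, then some Hamming ball of radius $d(\co P)+\eps n$ contains at least $q^{\eps\min_js_j/m}$ codewords.
\end{coro}
\begin{proof}
On $P$ we have $\phi_j(x_j)\le\ell_j<s_j$, and $\sum_j\log(s_j-\phi_j(x_j))$ is concave. So the minimum defining $\Phi_\phi(P)$ is attained at a vertex $x$. Put $c_j=\phi_j(x_j)\in\Z$. Applying the projections and reflections to $x$ shows that $P$ contains a lattice translate of $\prod_j[0,c_j]$.

For integers $0\le b_j\le c_j$, a suitable monomial times $b_j$ distinct factors $X_j-a$, $a\in S_j$, for each $j$ is therefore in $\cL_q(P)$. Its weight is $\prod_j(s_j-b_j)$. Taking $b=c$ gives $d(\co P)\le\Phi_\phi(P)$, and Lemma~\ref{lem:psi} with $\eps=0$ gives the reverse inequality. The decoding statement is now Corollary~\ref{cor:footprint}.

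For the converse, take $b_j=(c_j-\lfloor\eps s_j/m\rfloor)_+$. The weight is then at most $d(\co P)+\eps n<n$, so $b_j>0$ for some $j$. Multiplying by any polynomial in $X_j$ of degree at most $\lfloor\eps s_j/m\rfloor$ keeps us in $\cL_q(P)$ and does not increase the weight. This gives more than $q^{\eps s_j/m}$ codewords in the ball around $0$.
\end{proof}

\paragraph{Examples.}
Let all sides of the grid have the same size $s$, and assume \eqref{eq:char}. The converse in Corollary~\ref{cor:optimal} then gives superpolynomial lists, so each radius below is optimal up to the term in $\eps$.

For the simplex $x_1+\cdots+x_m\le\kappa s$, the relative radius is $1-\kappa-\eps$. On the full torus, the asymptotic radius obtained in \cite{BGT} is $1-\kappa^{1/(m+1)}$, and the Johnson radius is $1-\sqrt\kappa$.

For the box $[0,\kappa s]^m$, which gives a tensor product of Reed--Solomon codes, the relative radius is $(1-\kappa)^m-\eps$, for every $\kappa<1$. For $m=2$ and $\kappa=1/2$ this is $0.25-\eps$, while the Johnson radius is about $0.134$. The truncated box $[0,a]^2\cap\{x_1+x_2\le a+c\}$ with $0<c<a$, studied in \cite{BGT}, is also down-closed. Its radius is $(s-a)(s-c)-\eps n$.

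Finally, consider the cross-polytope $\sum_j|x_j-a|\le a$ with $2a<s$. It is aligned, and
\[
\Phi(P)=(s-2a)(s-a)^{m-1},\qquad d(\co P)=(s-2a)s^{m-1}.
\]
Here the algorithm goes beyond the footprint bound. For $m=2$ and $a=s/4$, it corrects a fraction $1/2-\eps$ of errors, whereas $\Phi(P)=3n/8$.

\begin{remark}
Corollary~\ref{cor:footprint} applies to the code spanned by any set of monomials whose exponents satisfy $\alpha_j<\min(s_j,p)$. Take $P$ to be the convex hull of the exponents and filter the output. The minimum defining $\Phi(P)$ is attained at a vertex, so taking the hull does not change the footprint bound. If the evaluation set only contains a grid, as is allowed in \cite{BGT}, we ignore the other coordinates and correct the same number of errors as on the grid.
\end{remark}

\begin{remark}
Assumption \eqref{eq:char} cannot be dropped from Theorem~\ref{thm:main}, at least for $L\ge2$. Take $q=2^k$, $S=(\F_q^*)^2$, $P=[0,q/2]^2$ and $W_a=\{0,1\}$, so that $\Phi(P)\sim n/4$. Every $\F_2$-bilinear form on $\F_q\times\F_q$ is a sum of products $\operatorname{Tr}(aX_1)\operatorname{Tr}(bX_2)$. It therefore lies in $\cL_q(P)$ and has no errors. There are $2^{k^2}=n^{\Omega(\log n)}$ such forms.
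\end{remark}

\section{Conclusion}

In fixed dimension and large characteristic, toric codes on grids can be list decoded in polynomial time to within $\eps n$ of the footprint bound. For aligned polytopes the same holds for the true minimum distance. The exponent in the running time grows very quickly with $m$ and $1/\eps$, because each round needs many more derivatives than the previous one. Two questions remain open: whether a moderate exponent is possible, and whether the true minimum distance can be reached for every polytope.

\end{document}
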